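# Unbiased Derivative Estimation for Stationary Means with Optimal Dependence on the Coupling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rhee recently used couplings to estimate, without bias, the derivative of the stationary mean of a parametrized Markov chain. We show that the work-variance product of their estimator can be quadratic in the coupling time for every tuning. We construct an unbiased estimator that uses the same oracles under weaker assumptions and whose work-variance product is linear in the coupling time. We also prove a matching lower bound. If the performance function and the score are bounded by one, the relaxation time is $\ell$, and $T$ is a high quantile of the coupling time, then the minimax work-variance product is asymptotic to $\frac2\pi(2\ell-1)T$. The new estimator attains this constant.

## 1 Introduction

Let $X=\{X_t\}_{t\ge0}$ be a Markov chain on a general state space. Its transition kernel $P(\theta)$ depends on a real parameter and has a unique invariant distribution $\pi_\theta$. For a function $f$, write $\gamma(\theta)=\pi_\theta f$. We study unbiased estimators of
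$$\gamma':=\frac{d}{d\theta}\gamma(\theta)\Big|_{\theta=\theta_0}$$
and compare them by the product of expected work and variance [9].

One line of earlier research uses couplings to remove initialization bias. Glynn and Rhee [8] introduced the idea, and Jacob, O'Leary and Atchadé [11] developed its time-averaged form. Middleton et al. [14] allowed coupling times with polynomial tails, and Douc et al. [5] treated Poisson's equation. For stationary means, such estimators can be as efficient as ordinary time averages; see [11] and the recent bounds of Papp and Power [16].

A second line concerns derivatives. Regenerative estimators [6] need identifiable regeneration times, and phantom estimators [10] need a decomposition of the derivative of the kernel. Arya, Schauer and Seyer [2] differentiate Metropolis–Hastings algorithms using coupled chains. Centered and windowed likelihood ratio estimators [1, 7, 20] apply broadly, but they are biased at every finite horizon. Glynn and Olvera-Cravioto [7] showed that their limiting variance is governed by the product of the Fisher information and the asymptotic variance of $f$.

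The closest work is by Wang and Rhee [19], who join the two lines through a derivative formula of Rhee and Glynn [17]. Under geometric drift and geometric coupling tails, they prove that their $L$-skeleton estimator is unbiased, with finite variance and finite expected work. Their efficiency theorem compares two values of an upper bound. At the recommended lag, that bound is at least of order $(\mathbb E\tau)^2$, where $\tau$ is the coupling time. We know of no better guarantee for this problem, and of no lower bound in terms of the coupling time.

We improve these results in three ways.

1. We construct an estimator that is unbiased, with finite variance and finite expected work, under assumptions implied by those of [19]. No drift function is needed, and polynomial coupling tails are allowed (Theorem 2).
2. Its work-variance product is linear in the coupling time (Theorem 3). That of the $L$-skeleton estimator can be quadratic for every tuning, even with an optimal coupling (Proposition 2).
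3. It is minimax optimal, including the leading constant. The lower bound holds even for algorithms that see the entire transition law at every state they query (Theorem 4).

Section 2 gives the assumptions and Section 3 the estimator. Section 4 analyzes its efficiency, Section 5 states its optimality, and Section 6 compares it with the $L$-skeleton estimator. All proofs are in Section 7.

## 2 Preliminaries

### 2.1 Coupled Markov chains

Write $P=P(\theta_0)$, $\pi_0=\pi_{\theta_0}$ and $\gamma=\gamma(\theta_0)$. The symbol $\pi$ without a subscript is the usual constant. Simulations start from a distribution $\mu_0$, and we set
$$\mathcal M=\{\pi_0\}\cup\{\mu_0P^n:n\ge0\}.$$

Let $\bar P$ be a kernel on pairs of states that has both marginals $P$ and keeps equal states equal. A *coupled pair* is a chain $(X_t,Z_t)$ with kernel $\bar P$. Its coupling time is $\tau=\inf\{t\ge0:X_t=Z_t\}$.

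Let $\bar\beta(t)$ be the supremum of $\mathbb P(\tau>t)$ over initial laws with both marginals in $\mathcal M$. Let $\beta(t)\le\bar\beta(t)$ be the supremum over initial laws with both marginals $\pi_0$.

Each generated state costs one unit of work, so a draw from $\bar P$ costs two.

### 2.2 Notation and assumptions

Suppose that $P(\theta,x,dy)=p(\theta,x,y)P(x,dy)$. Define the scores and partial sums
$$s_t=\partial_\theta p(\theta_0,X_{t-1},X_t),\qquad M_n=\sum_{t=1}^ns_t,\qquad S_n=\sum_{t=1}^n\bar f(X_t),\qquad \bar f=f-\gamma.$$
Fix $a,b\in(2,\infty)$ with $1/a+1/b<1/2$. Define $\alpha\in(0,1/4)$ and $q\in(2,4)$ by
$$2\alpha=\frac12-\frac1a-\frac1b,\qquad \frac1q=\frac12-\alpha=\frac1a+\frac1b+\alpha .$$

**Assumption 1.** $\mathbb E_xs_1=0$ for all $x$, and $\sup_{\mu\in\mathcal M}(\mu|f|^a+\mathbb E_\mu|s_1|^b)<\infty$.

**Assumption 2.** $\sum_{t\ge0}\bar\beta(t)^\alpha<\infty$.

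**Assumption 3.** The derivative exists and $\gamma'=\sum_{j\ge1}\gamma_j$, where $\gamma_j=\mathbb E_{\pi_0}[s_1f(X_j)]$.

Assumption 3 is the formula of [17], with the solution of Poisson's equation $g-Pg=\bar f$ written as a series.

The hypotheses of [19] include the following conditions, which we call (WR). They hold for $\theta$ near $\theta_0$, some function $V\ge1$, and some $a,b$ as above.

- $p(\cdot,x,y)$ is continuously differentiable.
- $P(\theta)$ is irreducible and aperiodic, and $P(\theta)V\le\lambda_0V+b_0\mathbf 1_{\mathcal K}$ with $\lambda_0<1$ and $\mathcal K$ small.
- $\mu_0V<\infty$, and $\mathbb P_{x,z}(\tau>t)\le C_\tau(V(x)+V(z))\rho^t$ with $\rho<1$.
- Both $|f(x)|^a$ and $\int\sup_\theta|\partial_\theta p(\theta,x,y)|^bP(x,dy)$ are bounded by multiples of $V(x)$.

**Proposition 1.** *Conditions (WR) imply Assumptions 1–3. They also imply that Poisson's equation has a solution in $L^a(\pi_0)$ and that $\beta(t)\le2C_\tau(\pi_0V)\rho^t$.*

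Unless indicated otherwise, norms and moments refer to chains started from $\pi_0$, and $C$ denotes a constant depending only on $a$ and $b$. For an integer $L\ge1$, put
$$J=\|s_1\|_b,\qquad \Lambda=\max_{1\le n\le L}\frac{\|S_n\|_a}{\sqrt n},\qquad \Delta=\sum_{j\ge1}\beta(jL)^\alpha .$$
The quantity $\Lambda^2$ is an $a$-th moment analogue of the asymptotic variance of $f$. Of these three quantities, only $\Delta$ depends on the coupling.

### 2.3 Unbiased estimation for the stationary mean

Let $F(x)$ be a random variable that can be simulated given $x$. Run a chain $U$ from $\mu_0$ for $mL$ steps and draw $Y_0\sim\mu_0$. Continue $(U_{mL+t},Y_t)_{t\ge0}$ as a coupled pair until its coupling time $\tau$. Using conditionally independent evaluations of $F$, set
$$\widehat F_m=\frac1m\sum_{i=0}^{m-1}F(U_{iL})+\frac1m\sum_{i\ge0:\ iL<\tau}\big(F(U_{(m+i)L})-F(Y_{iL})\big).\tag{2.1}$$
This is a lagged estimator of the type studied in [8, 11, 18].

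**Lemma 1.** *Suppose Assumption 2 holds and $\sup_{\mu\in\mathcal M}\mathbb E_\mu|F(X_0)|^q<\infty$. Then $\mathbb E\widehat F_m=\mathbb E_{\pi_0}F(X_0)$ and*
$$\big(m\operatorname{Var}\widehat F_m\big)^{1/2}\le\big(\operatorname{Var}F+16\Delta\|F\|_q^2\big)^{1/2}+O(m^{-1/2}).$$
*The implied constant depends only on $q$, the moment bound and the sum in Assumption 2.*

## 3 Unbiased Derivative Estimators

### 3.1 Derivative estimator with branching

We split the series $\sum_j\gamma_j$ into two parts. The first $L$ or so terms are estimated by time averages, without any coupling. A coupled pair estimates the remaining terms, and it contributes only when it takes more than $L$ steps to meet.

Fix integers $1\le r\le L$ and a baseline $u\in\mathbb R$. Given a state $x$, generate the following two terms independently.

**Window term.** Run a *trunk* $X_0=x,X_1,\dots,X_L$, and choose an integer $N\ge1$ as a function of $M_L$. Extend the trunk by $N$ conditionally independent *branches* of $r$ steps each. Let $X_t^{(i)}$ and $M_t^{(i)}$ be the state and the score sum along the trunk followed by branch $i$. Set
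$$A(x)=\frac1N\sum_{i=1}^N\frac1r\sum_{t=L+1}^{L+r}M_t^{(i)}\big(f(X_t^{(i)})-u\big).$$

**Tail term.** Run two independent chains from $x$ for $r$ steps, and let $M'$ be the score sum of the first. From their endpoints, start a coupled pair $(X'_t,Z_t)_{t\ge0}$, with $X'$ continuing the first chain. Set
$$B(x)=\frac{M'}r\sum_{L<t<\tau}\big(f(X'_t)-f(Z_t)\big).$$

Define $H(x)=A(x)+B(x)$. We use a family of tunings indexed by an integer $K\ge0$:
$$
\begin{aligned}
K=0:&\quad r=L,&&N=1;\\
K\ge1:&\quad r=\lceil L/K^2\rceil,&&N=K^2+\big\lfloor K^3|M_L|/\sqrt L\big\rfloor .
\end{aligned}
$$
Branching in proportion to a weight is the classical splitting principle [12]. Here it makes $(\mathbb E|M_L|)^2$, rather than $\mathbb EM_L^2$, govern the work-variance product. This is where the constant $2/\pi$ comes from.

In all moment formulas below, $A$ and $H$ are taken with $u=\gamma$. The final estimator does not require knowledge of $\gamma$.

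**Lemma 2.** *Under Assumptions 1 and 2,*
$$\|A\|_q\le CJ\Lambda\sqrt{L/r},\qquad \|B\|_q\le CJ\Lambda\Delta\sqrt{L/r},$$
*and $\sup_{\mu\in\mathcal M}\mathbb E_\mu|H(X_0)|^q<\infty$.*

**Theorem 1.** *Under Assumptions 1–3, $\mathbb E_{\pi_0}H(X_0)=\gamma'$ for every $L$, $K$ and $u$.*

### 3.2 Averaging the branching estimator

Let $\hat u$ be the average of $f$ over the first $\lceil\sqrt m\rceil$ states of an independent pilot run from $\mu_0$. Our estimator $\widehat H_m$ is (2.1) with $F=H$ and baseline $\hat u$. Define
$$W_1=r\,\mathbb EN+6L+2L\Delta,\qquad W_2=\operatorname{Var}H+16\Delta\|H\|_q^2,\qquad W=W_1W_2 .$$

**Theorem 2.** *Under Assumptions 1–3, and in particular under (WR), $\widehat H_m$ is unbiased for $\gamma'$ and has finite variance and finite expected work, for all $m,L\ge1$ and $K\ge0$. As $m\to\infty$,*
$$\frac1m\mathbb E[\mathrm{work}]\le W_1+o(1),\qquad m\operatorname{Var}\widehat H_m\le W_2+o(1).$$
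*For fixed $a,b,L,K$, the remainders are uniform over models with common bounds in Assumptions 1 and 2.*

## 4 Efficiency Analysis and Parameter Selection

By Theorem 2, $W$ bounds the limiting work-variance product. Let $v(x)=\operatorname{Var}_x(S_r)/r$, and let $e_L$ be the standard deviation of $\mathbb E[A\mid X_0,\dots,X_L]$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $K\ge1$, $L\ge K^4$ and $\Delta\le K^{-4}$. Then*
$$\frac{W_1}{KL}\le\frac{\mathbb E|M_L|}{\sqrt L}+\frac{10+J}K,\qquad
\sqrt{KW_2}\le\left(\frac{\mathbb E[|M_L|v(X_L)]}{\sqrt L}\right)^{1/2}+\frac{CJ\Lambda}{\sqrt K}+\sqrt K\,e_L .$$

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) For $K=0$ and every $L$,*
$$W\le CJ^2\Lambda^2(1+\Delta)^4L .$$

*(ii) Suppose Poisson's equation has a solution $g\in L^a(\pi_0)$, as it does under (WR). Then $\Lambda\le C\|g\|_a$ for all $L$. Put $I=\mathbb Es_1^2$ and $\sigma^2=\mathbb E(g(X_1)-Pg(X_0))^2$. For every $\varepsilon>0$ there are $K$ and $L_0$, not depending on $\bar P$ or $\mu_0$, such that*
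$$W\le\Big(\frac2\pi I\sigma^2+\varepsilon\Big)L\qquad\text{whenever }L\ge L_0\text{ and }\Delta\le K^{-4}.$$

**Choice of $L$.** The window should be a quantile of the coupling time. If $\sup_{x,z}\mathbb P_{x,z}(\tau>L)\le1/2$, then $\Delta\le1/(2^\alpha-1)$, so $W\le CJ^2\Lambda^2L$. Under (WR), Proposition 1 gives $\Delta\le1$ once $L\ge C\log(2+C_\tau\pi_0V)/(1-\rho)$. The smallest such $L$ gives
$$W\le CJ^2\Lambda^2\,\frac{\log(2+C_\tau\pi_0V)}{1-\rho}.$$

**Choice of $K$.** The choice $K=0$ already gives the optimal order. Large $K$ gives the optimal constant when the coupling is slow compared with the relaxation of the chain. No reference state has to be selected.

## 5 Minimax Optimality

Let $d(k)$ be the supremum over $x,z$ of the total variation distance, normalized to $[0,1]$, between the laws under $\mathbb P_x$ and $\mathbb P_z$ of the *output from time $k$*,
$$\big(f(X_k),\,s_{k+1},\,f(X_{k+1}),\,s_{k+2},\dots\big).$$
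Let $\mathcal C(\ell,T,\delta)$ be the class of models satisfying Assumptions 1–3 and
$$|f|\le1,\qquad|s_1|\le1,\qquad d(k)\le(1-1/\ell)^k\ \text{ for all }k,\qquad\sup_{x,z}\mathbb P_{x,z}(\tau>T)\le\delta .$$
We call $\ell$ the relaxation time. Let $\mathcal C_0(\ell,T,\delta)$ be the subclass in which $P(x,\cdot)\ge\nu/\ell$ for some probability measure $\nu$ and all $x$. In this subclass the whole chain mixes in time of order $\ell$.

We consider adaptive randomized algorithms with two kinds of access to the model.

- **Full access.** The state space and $\mu_0$ are known. A query at any state $x$ costs one unit and returns $f(x)$, the measure $P(x,\cdot)$ and the function $p(\cdot,x,\cdot)$. Once $x$ and $z$ have been queried, $\bar P((x,z),\cdot)$ is available for free.
- **Simulation access.** The algorithm may draw from $\mu_0$, and from $P$ or $\bar P$ at states it has already generated, at one unit per generated state. It observes $f$ at these states, the likelihood ratio $p(\cdot,x,y)$ of each generated transition, and which generated states are equal.

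Our estimator can be run with either kind of access. Full access also supplies the density oracle of [19] and the decomposition used by phantom estimators.

Define $\mathcal R$ to be the infimum of
$$\Big(\sup_{\mathcal C}\mathbb E[\mathrm{work}]\Big)\Big(\sup_{\mathcal C}\mathrm{Variance}\Big)$$
over full-access algorithms that are unbiased for $\gamma'$ throughout $\mathcal C$ and have both suprema finite. Define $\mathcal R_0$ in the same way, with $\mathcal C_0$ and simulation access. Let $\kappa_n$ be the expected absolute value of a sum of $n$ independent fair signs.

**Theorem 4.** *Let $\ell>1$ and $0<\delta\le1/2$, let $T\ge8\ell\log(1/\delta)$ be an integer, and put $n=T-\lceil2\ell\log(1/\delta)\rceil$. For a universal constant $C$,*
$$\frac{\ell T}6\le(2\ell-1)\kappa_n^2\le\mathcal R\le C\ell T .$$
*If $\delta\to0$ and $T/(\ell\log(1/\delta))\to\infty$, with $\ell$ allowed to vary, then*
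$$\frac{\mathcal R}{(2\ell-1)T}\longrightarrow\frac2\pi .$$
*Both statements also hold for $\mathcal R_0$. The upper bounds are achieved by the estimators $\widehat H_m$ with $L=T$.*

When $\ell$ and $T$ are comparable, quadratic cost is therefore unavoidable in the worst case. The result for $\mathcal R_0$ shows that the factor $T$ is due to the coupling itself, since it persists for chains whose steps are almost independent. This differs from the estimation of stationary means, where the cost of the coupling disappears in a long run.

## 6 Comparison with the $L$-skeleton Estimator

The estimator of [19] averages terms $M_LG_z^L(X_L)$ over consecutive blocks of length $L$. Here $z$ is a reference state, and
$$G_z^L(x)=\sum_{i\ge0}\big(f(X'_{iL})-f(Z_{iL})\big)$$
is computed from a fresh coupled pair started at $(x,z)$. The efficiency criterion of [19] is the limiting work-variance product
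$$W_{\rm skel}(L,z)=(L+2\mathbb E\tau)\,\varsigma^2,$$
where $\varsigma^2$ is the asymptotic variance of these terms and $\tau$ is the coupling time from $(\pi_0,z)$.

Let $(\xi_t,y_t,c_t)$ be i.i.d. triples with independent entries: a sign with mean $\theta$, a fair sign, and a uniform variable on $[0,1]$. Take $\theta_0=0$ and an integer $T_0\ge1$.

- **Example 1.** The state is the current triple and $f=y$. From unequal states, the two chains receive the same new triple with probability $1/T_0$, and independent triples otherwise.
- **Example 2.** The state consists of the last $T_0$ triples, and $f$ is the $y$-entry of the oldest. The two chains always receive the same new triple.

Both examples satisfy (WR) with $V\equiv1$, and both have $\mathbb E\tau=T_0$. Example 1 belongs to $\mathcal C_0(\ell,T,\delta)$ for every $\ell>1$ when $T\ge T_0\log(1/\delta)$. In Example 2 the coupling is optimal, because the initial $c$-entries differ almost surely and the newest of them stays in the state until time $T_0$.

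**Proposition 2.** *In both examples, $\inf_{L,z}W_{\rm skel}(L,z)\ge2T_0^2$, whereas $W\le CT_0$ for $K=0$ and $L=T_0$.*

## 7 Proofs

We use the following consequence of Burkholder's inequality [4] and Minkowski's inequality. For martingale differences $D_t$ and $2\le p<\infty$,
$$\Big\|\sum_tD_t\Big\|_p^2\le C_p\sum_t\|D_t\|_p^2.\tag{7.1}$$
In particular, $\|M_n\|_b\le CJ\sqrt n$.

### 7.1 Proof of Proposition 1

In this proof, constants may depend on the model. The drift condition gives
$$P^nV\le V+\frac{b_0}{1-\lambda_0},\qquad \pi_\theta V\le\frac{b_0}{1-\lambda_0}.$$
The moment bounds, Assumption 2 and the bound on $\beta$ follow by integration. Differentiating $\int p(\theta,x,y)P(x,dy)=1$ by dominated convergence gives $\mathbb E_xs_1=0$.

By Jensen's inequality, $V^{1/a}$ also satisfies a geometric drift condition. The geometric ergodic theorem [13, Theorems 15.0.1 and 16.0.1] then gives $\rho_1<1$ such that
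$$|P^n\varphi-\pi_0\varphi|\le C\rho_1^nV^{1/a}\qquad\text{whenever }|\varphi|\le V^{1/a}.$$
Thus $g_\varphi=\sum_{n\ge0}(P^n\varphi-\pi_0\varphi)$ solves Poisson's equation for $\varphi$, and $|g_\varphi|\le CV^{1/a}$. In particular, $g_f\in L^a(\pi_0)$.

Invariance of $\pi_\theta$ gives $\pi_\theta\varphi-\pi_0\varphi=\pi_\theta(P(\theta)-P)g_\varphi$. Hence
$$\frac{\pi_\theta\varphi-\pi_0\varphi}{\theta-\theta_0}=\pi_\theta\Psi_\theta\varphi,\qquad
\Psi_\theta\varphi(x)=\int\frac{p(\theta,x,y)-1}{\theta-\theta_0}\,g_\varphi(y)P(x,dy).$$
Hölder's inequality gives $|\Psi_\theta\varphi|\le CV^{1/2}$. Taking the supremum over $|\varphi|\le1$ shows that $\pi_\theta\to\pi_0$ in total variation.

Since $\pi_\theta V$ is bounded, Cauchy–Schwarz now gives $(\pi_\theta-\pi_0)\Psi_\theta f\to0$. By dominated convergence,
$$\pi_0\Psi_\theta f\to\mathbb E[s_1g_f(X_1)]=\sum_{j\ge1}\gamma_j.\qquad\blacksquare$$

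### 7.2 Proof of Lemma 1

Consider any coupled pair with initial marginals in $\mathcal M$. All its later marginals are also in $\mathcal M$. Since $1/2=1/q+\alpha$, the inequalities of Minkowski and Hölder give
$$\Big\|\sum_{i:\ iL<\tau}\big(|F(X_{iL})|+|F(Z_{iL})|\big)\Big\|_2\le2\sup_{\mu\in\mathcal M}(\mathbb E_\mu|F|^q)^{1/q}\sum_{i\ge0}\bar\beta(iL)^\alpha=O(1).\tag{7.2}$$

Put $h(x)=\mathbb EF(x)$ and $h_i=\mu_0P^{iL}h$. Coupling $\mu_0$ with $\pi_0$ and using the same Hölder bound shows that $h_i\to\pi_0h$. By (7.2), we may take expectations term by term in (2.1), which gives
$$m\,\mathbb E\widehat F_m=\sum_{i<m}h_i+\sum_{i\ge0}(h_{m+i}-h_i)=m\,\pi_0h .$$

By (7.2), the second sum in (2.1) is $O(1)$ in $L^2$. For the first sum, couple a copy of $U$ with a stationary chain and use the same evaluations of $F$ after they meet. By (7.2) again, the two sums differ by $O(1)$ in $L^2$.

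It remains to bound the variance of the stationary sum. Put $\bar h=h-\pi_0h$, and start a coupled pair from $\pi_0\otimes\pi_0$. Then $\mathbb E[\bar h(X_0)\bar h(Z_k)]=\mathbb E[\bar h(X_0)P^k\bar h(Z_0)]=0$. Therefore
$$
\begin{aligned}
|\operatorname{Cov}(h(X_0),h(X_k))|&=\big|\mathbb E\big[\bar h(X_0)(\bar h(X_k)-\bar h(Z_k))\mathbf 1_{\tau>k}\big]\big|\\
&\le2\|\bar h\|_q^2\,\beta(k)^{2\alpha}\le8\|F\|_q^2\,\beta(k)^\alpha .
\end{aligned}
$$
Summing over $k=L,2L,\dots$ bounds that variance by $m(\operatorname{Var}F+16\Delta\|F\|_q^2)$. $\blacksquare$

### 7.3 Proof of Lemma 2

Use tildes for quantities computed along one branch, with time restarted at $L$. The branch contributes
$$\frac{M_L\tilde S_r}r+R,\qquad R=\frac1r\sum_{t=1}^r\tilde M_t\bar f(\tilde X_t)=\frac1r\Big(\tilde M_r\tilde S_r-\sum_{t=1}^r\tilde s_t\tilde S_{t-1}\Big).\tag{7.3}$$
The last sum is a martingale whose increments have $L^q$ norm at most $J\Lambda\sqrt r$. Hölder's inequality and (7.1) give
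$$\|R\|_q\le CJ\Lambda,\qquad\|M_L\tilde S_r/r\|_q\le CJ\Lambda\sqrt{L/r}.\tag{7.4}$$
Given the trunk, $A$ is an average of identically distributed copies of (7.3). Conditional Jensen's inequality gives the bound on $A$.

Split the sum in $B$ into blocks $jL<t\le(j+1)L$, $j\ge1$. The differences vanish after coupling, so block $j$ equals
$$\mathbf 1_{\tau>jL}\Big(\sum_{t=jL+1}^{(j+1)L}\bar f(X'_t)-\sum_{t=jL+1}^{(j+1)L}\bar f(Z_t)\Big).$$
Each coordinate is a stationary chain, so the expression in parentheses has $L^a$ norm at most $2\Lambda\sqrt L$. Hölder's inequality with $1/q=1/b+1/a+\alpha$ gives
$$\|B\|_q\le\frac{CJ\sqrt r}r\sum_{j\ge1}2\Lambda\sqrt L\,\beta(jL)^\alpha .$$

For a start from $\mu\in\mathcal M$, repeat the argument with $\bar\beta$ in place of $\beta$ and with $J,\Lambda$ replaced by their suprema over $\mathcal M$. These are finite by Assumption 1 and Minkowski's inequality. $\blacksquare$

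### 7.4 Proof of Theorem 1

We have $\mathbb EM_t=0$ and, by stationarity, $\mathbb E[M_tf(X_t)]=\sum_{j\le t}\gamma_j$. Conditioning on the trunk shows that branching does not change the mean. Hence
$$\mathbb EA=\frac1r\sum_{i=1}^r\sum_{j\le L+i}\gamma_j .$$

In the tail term, $M'$ and $Z_0$ are independent given the starting state. Thus
$$\mathbb E[M'f(Z_t)]=\mathbb E[M'P^tf(Z_0)]=0,\qquad\text{while}\qquad\mathbb E[M'f(X'_t)]=\sum_{i=1}^r\gamma_{t+i}.$$
The series of blocks converges in $L^q$ by Section 7.3, so
$$\mathbb EB=\frac1r\sum_{i=1}^r\sum_{j>L+i}\gamma_j .$$
The two means add up to $\gamma'$. $\blacksquare$

### 7.5 Proof of Theorem 2

If the baseline is $u=\gamma$, unbiasedness and the variance bound follow from Lemmas 1 and 2 and Theorem 1.

Changing the baseline to $u$ adds $(\gamma-u)F(x)$ to $H(x)$, where
$$F(x)=\frac1{Nr}\sum_{i=1}^N\sum_{t=L+1}^{L+r}M_t^{(i)}.$$
This variable has mean zero for every $x$, and its $q$-th moment is bounded over $\mathcal M$. By Lemma 1, $\mathbb E\widehat F_m=0$ and $\|\widehat F_m\|_2=O(m^{-1/2})$.

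The comparison with a stationary sum in Section 7.2, applied to $f$ with spacing one, gives $\|\hat u-\gamma\|_2=O(m^{-1/4})$. The pilot run is independent of $\widehat F_m$. Hence the added term $(\gamma-\hat u)\widehat F_m$ has mean zero and $L^2$ norm $O(m^{-3/4})$.

One evaluation of $H$ costs $L+rN+2r+2\tau$. Since $\bar\beta$ is nonincreasing, Assumption 2 gives $\bar\beta(t)=O(t^{-1/\alpha})$. Both $1/\alpha$ and $b$ exceed $q$, so this cost has a $q$-th moment bounded over $\mathcal M$.

Apply (7.2) to the cost. The expected total work is then at most $m$ times the stationary cost per block, plus $O(1)$, plus the cost of the pilot run. At stationarity, $\mathbb E\tau\le L(1+\Delta)$. Including the $L$ steps of $U$, the cost per block is at most $W_1$.

All remainder constants depend only on the quantities listed in the theorem. $\blacksquare$

### 7.6 Proof of Lemma 3

Since $L\ge K^4$,
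$$r\,\mathbb EN\le L(1+K^{-2})\big(1+K\,\mathbb E|M_L|/\sqrt L\big).$$
Together with $\mathbb E|M_L|\le J\sqrt L$ and $\Delta\le1$, this gives the bound on $W_1$.

The tuning ensures that $rN\ge K\sqrt L\,|M_L|$ and $N\ge K^2$. By (7.3) and the conditional independence of the branches,
$$
\begin{aligned}
\big(\mathbb E\operatorname{Var}(A\mid\text{trunk})\big)^{1/2}&\le\Big(\mathbb E\frac{M_L^2v(X_L)}{rN}\Big)^{1/2}+\frac{\|R\|_2}K\\
&\le\Big(\frac{\mathbb E[|M_L|v(X_L)]}{K\sqrt L}\Big)^{1/2}+\frac{CJ\Lambda}K .
\end{aligned}
$$
The standard deviation of $A$ exceeds this by at most $e_L$. Finally, $\sqrt{L/r}\le K$ and $\Delta\le K^{-4}$, so Lemma 2 gives
$$\|B\|_2+4\sqrt\Delta\,\|H\|_q\le CJ\Lambda/K .$$
Adding these bounds gives the bound on $\sqrt{W_2}$. $\blacksquare$

### 7.7 Proof of Theorem 3

For $K=0$ we have $W_1=L(7+2\Delta)$, and Lemma 2 gives $W_2\le CJ^2\Lambda^2(1+\Delta)^3$. This proves (i).

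For (ii), normalize $\pi_0g=0$ and put $D_t=g(X_t)-Pg(X_{t-1})$. Then
$$S_n=\sum_{t=1}^nD_t+Pg(X_0)-Pg(X_n),\tag{7.5}$$
so (7.1) gives $\Lambda\le C\|g\|_a$.

We next note that
$$P^k\varphi\to\pi_0\varphi\ \text{ in }L^p(\pi_0)\qquad\text{for all }\varphi\in L^p(\pi_0),\ 1\le p<\infty.\tag{7.6}$$
For bounded $\varphi$ this follows from $\beta(k)\to0$. The general case follows by density, because $P$ is a contraction on $L^p(\pi_0)$. In particular, the stationary chain is ergodic.

Fix $K\ge1$ and let $L\to\infty$. We establish three limits, each involving only quantities that do not depend on $\bar P$ or $\mu_0$.

First, the central limit theorem for stationary ergodic martingale differences [3] says that $M_L/\sqrt L$ converges in law to $\mathcal N(0,I)$. The second moments are bounded, so
$$\mathbb E|M_L|/\sqrt L\to\sqrt{2I/\pi}.$$

Second, put $\psi(x)=\mathbb E_xD_1^2$, which lies in $L^{a/2}(\pi_0)$. By (7.6),
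$$\frac1r\mathbb E_x\Big(\sum_{t\le r}D_t\Big)^2=\frac1r\sum_{i<r}P^i\psi(x)\to\sigma^2\quad\text{in }L^{a/2}(\pi_0).$$
The boundary terms in (7.5) change $\sqrt v$ by at most $2\|g\|_a/\sqrt r$ in $L^a(\pi_0)$. Hence $v\to\sigma^2$ in $L^{a/2}(\pi_0)$. Since $1/b+2/a<1$, Hölder's inequality gives
$$\mathbb E[|M_L|v(X_L)]/\sqrt L\to\sigma^2\sqrt{2I/\pi}.$$

Third, the conditional mean of $A$ given the trunk is
$$\frac{M_L}r(Pg-P^{r+1}g)(X_L)+\frac1r\sum_{i=1}^r\mathbb E_{X_L}\big[s_i\,(g-P^{r-i+1}g)(X_i)\big].$$
The first term has $L^2$ norm $O(\sqrt L/r)$, which tends to zero. In the second term, the part containing $P^{r-i+1}g$ has $L^2$ norm at most $Jr^{-1}\sum_{k=1}^r\|P^kg\|_a$, which also tends to zero. What remains is $r^{-1}\sum_{i<r}P^i\varphi(X_L)$, with $\varphi(x)=\mathbb E_x[s_1g(X_1)]\in L^2(\pi_0)$. By (7.6), it converges in $L^2$ to a constant. Hence $e_L\to0$.

The upper bound on $W/L$ from Lemma 3 therefore has limit superior at most
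$$\Big(\sqrt{2I/\pi}+\frac{10+J}K\Big)\Big(\sigma(2I/\pi)^{1/4}+\frac{CJ\|g\|_a}{\sqrt K}\Big)^2 .$$
Choose $K$ large, and then $L_0\ge K^4$ large. $\blacksquare$

### 7.8 Proof of Theorem 4: upper bounds

Take $a=b=8$ and $L=T$. Throughout $\mathcal C$ we have $J\le1$ and $\bar\beta(t)\le\delta^{\lfloor t/T\rfloor}$. Thus $\Delta\le\delta^{1/8}/(1-\delta^{1/8})$, and the remainders in Theorem 2 are uniform over $\mathcal C$. It suffices to bound $W_1$ and $W_2$ separately and uniformly.

The oscillation (supremum minus infimum) of $P^kf$ is at most $2d(k)$. Hence $g=\sum_{k\ge0}P^k\bar f$ satisfies $|g|\le2\ell$.

Group the differences in (7.5) into blocks of length at most $\lceil\ell\rceil$. By (7.5) itself, each block sum is at most $8\ell$ in absolute value. Applying (7.1) to the blocks gives $\|S_j\|_8\le C\sqrt{j\ell}$ for $j\ge\ell$. For $j<\ell$, the same bound follows from $|S_j|\le2j$. Thus $\Lambda\le C\sqrt\ell$. With $K=0$ we obtain $W_1\le CT$ and $W_2\le C\ell$, which proves the bound $C\ell T$.

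For the sharp constant, we bound the three quantities in Lemma 3.

*The score sum.* If $|s|\le1$, $\mathbb Es=0$ and $\varphi$ is convex, then $\mathbb E\varphi(y+s)\le\frac12\varphi(y+1)+\frac12\varphi(y-1)$. Applying this conditionally, backwards from the last step, gives $\mathbb E|M_L|\le\kappa_L$.

*The conditional variance.* A variable with oscillation at most $2d(k)$ has standard deviation at most $d(k)$. Therefore
$$\operatorname{Cov}_x(f(X_i),f(X_{i+k}))=\operatorname{Cov}_x(f(X_i),P^kf(X_i))\le d(k).$$
It follows that $v(x)\le1+2\sum_{k\ge1}d(k)\le2\ell-1$.

*The conditional mean.* For $j\ge1$, put $k=\lfloor j/2\rfloor$. We have
$$|\mathbb E_x[M_k\bar f(X_j)]|\le2\sqrt j\,d(j-k).$$
The variable $(M_j-M_k)\bar f(X_j)$ is a function of the output from time $k$, and its $L^2$ norm is at most $2\sqrt j$ from any start. By maximal coupling and Cauchy–Schwarz, its means from two starts differ by at most $4\sqrt{j\,d(k)}$. So the oscillation of the conditional mean of $R$, as a function of the starting state of the branch, is at most
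$$\frac8r\sum_{j\ge1}\sqrt j\,(1-1/\ell)^{(j-1)/4}\le\frac{C\ell^{3/2}}r .$$
Also $|\mathbb E_xS_r|\le2\ell$. Since $T\ge\ell$, (7.3) now gives $e_L\le CK^2\ell/\sqrt T$.

Fix $K$ and pass to the limit in the theorem. The hypotheses of Lemma 3 eventually hold, $e_L/\sqrt\ell\to0$, and $\kappa_T/\sqrt T\to\sqrt{2/\pi}$. Hence
$$\limsup\frac{\max(\mathcal R,\mathcal R_0)}{(2\ell-1)T}\le\Big(\sqrt{2/\pi}+\frac{11}K\Big)\Big((2/\pi)^{1/4}+\frac C{\sqrt K}\Big)^2 .$$
Let $K\to\infty$. $\blacksquare$

### 7.9 Proof of Theorem 4: lower bounds

We have $n\ge T/2$. Hölder's inequality, with the bound $3n^2$ on the fourth moment of a sum of $n$ signs, gives $\kappa_n^2\ge n/3$. In the limit of the theorem, $n/T\to1$ and $\kappa_n^2/n\to2/\pi$. It therefore suffices to prove that $\mathcal R$ and $\mathcal R_0$ are at least $(2\ell'-1)\kappa_n^2$ for each $\ell'\in(1,\ell)$.

We use an information inequality of the type proved by Nishiyama [15]. Suppose a statistic has variance at most $\mathsf v$ under two laws $\mathbb P_0$ and $\mathbb P_1$, and its two means differ by $h$. Then
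$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\frac{h^2}{2\mathsf v+h^2/2}.\tag{7.7}$$
To see this, let $p_0,p_1$ be the densities. Taylor's formula gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\int_0^1(1-t)\int\frac{(p_0-p_1)^2}{tp_0+(1-t)p_1}\,dt .$$
Under each mixture, the statistic has variance at most $\mathsf v+h^2/4$. By Cauchy–Schwarz, the inner integral is at least $h^2/(\mathsf v+h^2/4)$, which proves (7.7).

In both constructions, $\theta_0=0$, $\lambda=1-1/\ell'$, and each transition draws a sign $\xi$ with mean $\theta$. The likelihood ratio is $1+\theta\xi$, so the score is $\xi$. For a word $w$ of $n$ signs, let $\chi(w)$ be the sign of their sum, with $\operatorname{sign}0=0$. For shorter words, put $\chi(w)=0$. Then
$$\frac d{d\theta}\mathbb E_\theta\chi(\xi_1,\dots,\xi_n)\Big|_{\theta=0}=\kappa_n .$$
For $y=\pm1$ and $|\zeta|\le1$, the divergence between signs with means $\lambda y$ and $\lambda y+\varepsilon(1-\lambda)\zeta$ is
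$$\frac{\varepsilon^2\zeta^2(1-\lambda)^2}{2(1-\lambda^2)}+O(\varepsilon^3)=\frac{\varepsilon^2\zeta^2}{2(2\ell'-1)}+O(\varepsilon^3).\tag{7.8}$$
Fix an unbiased algorithm whose expected work is at most $\mathsf w$ and whose variance is at most $\mathsf v$ throughout the relevant class. Its *transcript* consists of its internal randomness and everything it observes.

#### Full access

**Step 1: the models.** The states are
$$x=(w,y,c)\in\{\pm1\}^n\times\{\pm1\}\times\{1,\dots,Q\},$$
and $f$ takes values in $\{\pm1\}$. A transition appends $\xi$ to $w$ and drops the oldest sign, sets $y'=f(x)$, and draws $c'$ uniformly. Coupled chains share $\xi$ and $c'$, and $\mu_0$ is uniform. Everything returned by a query at $x$ is determined by the single value $f(x)$.

Under the prior $\Pi_\varepsilon$, the values $f(w,y,c)$ are independent with means
$$\phi_\varepsilon(w,y)=\lambda y+\varepsilon(1-\lambda)\chi(w).$$
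Fix a small $\varepsilon>0$, and put $\phi(w,y)=Q^{-1}\sum_cf(w,y,c)$. Call $f$ *good* if:

- $|\phi(w,y)-\lambda y|\le2\varepsilon$ for all $w,y$;
- for each $w$, the equality $f(w,1,c)=f(w,-1,c)$ holds for at least a fraction $1/(2\ell)$ of the values of $c$.

Under both $\Pi_0$ and $\Pi_\varepsilon$, each such equality has probability at least $(1-\lambda^2)/2>1/(2\ell)$. By the law of large numbers, $f$ is good with probability tending to one as $Q\to\infty$.

**Step 2: good models belong to $\mathcal C$.** After $n$ coupled steps, the $w$- and $c$-coordinates agree. Each further step makes the $y$-coordinates agree with probability at least $1/(2\ell)$. Hence
$$\mathbb P(\tau>T)\le(1-1/(2\ell))^{T-n}\le\delta .$$
Conditions (WR) hold with $V\equiv1$, so Assumptions 1–3 hold.

To bound $d(k)$, note that $(w_j,f(X_j))$ is a Markov chain in which $f(X_j)$ has conditional mean $\phi(w_j,f(X_{j-1}))$. Run two copies with common signs $\xi$, and couple their $f$-values maximally at each step. A disagreement persists with probability at most $\lambda_1=\lambda+2\varepsilon<1$. An agreement is broken with probability at most $2\varepsilon$, and only at times $j<n$. Therefore
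$$d(k)\le\lambda_1^k+2\varepsilon n\lambda_1^{k-n}\le\lambda_1^k(1+2\varepsilon n\lambda^{-n}).$$
For small $\varepsilon$ we have $\lambda_1(1+2\varepsilon n\lambda^{-n})\le1-1/\ell$. Then $d(k)\le(1-1/\ell)^k$ for all $k\ge1$.

**Step 3: the derivative.** The pair $(w,y)$ is a finite Markov chain, irreducible when $|\phi|<1$, and $\gamma(\theta)$ is the stationary mean of $y$. So $\gamma'$ depends continuously on $\phi$ in this region. When $\phi=\phi_\varepsilon$, stationarity gives
$$\gamma(\theta)=\lambda\gamma(\theta)+\varepsilon(1-\lambda)\mathbb E_\theta\chi(\xi_1,\dots,\xi_n),$$
and hence $\gamma'=\varepsilon\kappa_n$. As $Q\to\infty$, $\gamma'$ therefore tends in probability to $\varepsilon\kappa_n$ under $\Pi_\varepsilon$ and to $0$ under $\Pi_0$.

**Step 4: the information bound.** Let $Z$ be the output of the algorithm. Let $Z_k=Z$ if the algorithm halts within $k$ queries and $|Z|\le k$, and let $Z_k=0$ otherwise. For every $f$, $Z_k$ is a function of the transcript truncated at $k$ queries.

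For good $f$ with $|\gamma'|\le\kappa_n+1$, the second moment of $Z$ is bounded. Markov's inequality gives $\mathbb P(Z_k\ne Z)=O(1/k)$. Consequently, uniformly in $Q$,
$$|\mathbb EZ_k-\gamma'|=O(k^{-1/2}),\qquad\mathbb E(Z_k-\gamma')^2\le\mathsf v+O(1/k).$$
The remaining $f$ have vanishing prior probability as $Q\to\infty$. Their contribution vanishes too, because $|Z_k|$ and the truncated work are at most $k$.

Under either prior, each new query returns an independent sign. By the chain rule and (7.8), the divergence between the two laws of the truncated transcript has limit superior, as $Q\to\infty$, at most
$$\mathsf w\Big(\frac{\varepsilon^2}{2(2\ell'-1)}+O(\varepsilon^3)\Big).$$
Apply (7.7) to $Z_k$, and let $Q\to\infty$ and then $k\to\infty$. This gives
$$\frac{\varepsilon^2\kappa_n^2}{2\mathsf v+\varepsilon^2\kappa_n^2/2}\le\mathsf w\Big(\frac{\varepsilon^2}{2(2\ell'-1)}+O(\varepsilon^3)\Big).$$
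Letting $\varepsilon\to0$ yields $\mathsf w\mathsf v\ge(2\ell'-1)\kappa_n^2$.

#### Simulation access

**Step 1: the models.** Choose $\eta\in(0,1)$ with $(1-\eta)/\ell'>1/\ell$. A state is $(\xi,w,y,c)$, where $w$ is a word of at most $n$ signs, $y=\pm1$, and $c\in\mathbb R/\mathbb Z$ is a label. Let $f=y$. A transition makes the following independent choices.

- It draws a new sign $\xi'$ with mean $\theta$ and a uniform label $c'$.
- With probability $\eta$, it appends $\xi'$ to $w$, keeping at most the last $n$ signs. Otherwise it erases the word.
- With probability $\lambda$, it keeps $y$. Otherwise it replaces $y$ by a sign with mean $\varepsilon\chi(w)$, where $w$ is the old word.

Under $\mu_0$, the word is empty and the other coordinates are uniform.

The kernel $P$ dominates $(1-\eta)(1-\lambda)(1-\varepsilon)$ times a fixed probability measure, and this constant exceeds $1/\ell$ for small $\varepsilon$. At stationarity the word has length $n$ with probability $\eta^n$, independently of the signs $\xi$. The stationarity equation for $y$ then gives
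$$\gamma'=\varepsilon\eta^n\kappa_n .$$

**Step 2: the coupling.** An ordered pair with labels $c,\tilde c$ has *clock* $j\in\{0,\dots,n-1\}$ if $\tilde c-c=j/(2n)$. Every other pair has clock $n$.

From a pair with clock $j$, the two chains share $\xi'$ and the decision whether to erase. The new labels are a uniform $c'$ and $\tilde c'=c'+\max(j-1,0)/(2n)$. The $y$-coordinates use common random choices if $j=0$ and the words agree. Otherwise they are updated independently.

This kernel has the correct marginals and keeps equal states equal. After $n$ steps from any pair, the clock is zero and all coordinates other than $y$ agree. Hence $\mathbb P(\tau>T)\le\lambda^{T-n}\le\delta$. Conditions (WR) hold with $V\equiv1$, and the model belongs to $\mathcal C_0$ for all small $\varepsilon\ge0$.

**Step 3: erasures are not observed.** Reveal $(\xi,y,c)$ for every generated state. Almost surely, any two states produced by different calls have clock $n$. So do two outputs of the same call that have unequal labels and are taken in reverse order.

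Two generated states can therefore have equal labels only if they descend by coupled steps from a single state, or result from at least $n$ consecutive coupled steps. In either case their words agree. It follows that the revealed data determine all equality tests. They also determine whether a coupled call updates the $y$-coordinates jointly or independently.

At $\varepsilon=0$, the revealed data are thus generated without reference to the erasure decisions, and are independent of them. A word has length $n$ only if the last $n$ calls in its ancestry made no erasure. Hence, for any state submitted to a call,
$$\big|\mathbb E_0[\chi(w)\mid\text{past transcript}]\big|\le\eta^n,\tag{7.9}$$
where the subscript now denotes the value of $\varepsilon$.

**Step 4: the information bound.** For a fixed finite past, put $\zeta_\varepsilon=\mathbb E_\varepsilon[\chi(w)\mid\text{past}]$. There are finitely many erasure decisions, and their likelihood is continuous in $\varepsilon$. Thus $\zeta_\varepsilon\to\zeta_0$ as $\varepsilon\to0$. Draws from $\mu_0$ carry no information. The other calls contribute conditional divergences as follows.

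- A single transition contributes $\varepsilon^2\zeta_0^2/(2(2\ell'-1))+o(\varepsilon^2)$, by (7.8).
- For a coupled transition with independent $y$-updates, the conditional joint law differs from the product of its marginals by $O(\varepsilon^2)$. It contributes the sum of two such terms.
- For a coupled transition with common $y$-updates, reveal also the decision to replace $y$. The divergence is then at most $(1-\lambda)\varepsilon^2\zeta_0^2/2+o(\varepsilon^2)$. This call costs two units, and $1-\lambda\le2/(2\ell'-1)$.

Each conditional divergence is at most a constant times $\varepsilon^2$, uniformly in the past, and the expected number of calls is finite. The chain rule, dominated convergence and (7.9) give
$$\limsup_{\varepsilon\to0}\frac{\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)}{\varepsilon^2}\le\frac{\mathsf w\,\eta^{2n}}{2(2\ell'-1)}.$$
Apply (7.7) with $h=\varepsilon\eta^n\kappa_n$. The factors $\eta^{2n}$ cancel, and again $\mathsf w\mathsf v\ge(2\ell'-1)\kappa_n^2$. $\blacksquare$

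### 7.10 Proof of Proposition 2

In both examples, the scores are independent fair signs, jointly independent of all the variables $G_z^L$. The block terms are therefore centered and uncorrelated, and $\varsigma^2=L\,\mathbb E(G_z^L)^2$.

In Example 1, the summands of $G_z^L$ with $i\ge1$ are martingale differences. For every $i\ge0$, summand $i$ has second moment $2\mathbb P(\tau>iL)$. Hence
$$\varsigma^2=2L\sum_{i\ge0}\mathbb P(\tau>iL)\ge2T_0 .$$
In Example 2, $G_z^L$ is a constant plus a sum of $\lceil T_0/L\rceil$ independent fair signs, so $\varsigma^2\ge T_0$. In both cases $W_{\rm skel}\ge2T_0\varsigma^2\ge2T_0^2$.

For the new estimator, $J=1$. At stationarity the values $f(X_t)$ are independent fair signs, so $\Lambda\le C$. Finally, $\beta(jT_0)\le e^{-j}$, so $\Delta\le C$ at $L=T_0$. Theorem 3(i) gives $W\le CT_0$. $\blacksquare$
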